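# Signal detection when a random uniform design is treated as equispaced

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find how well the responses from a random uniform design, sorted and treated as equispaced, can reveal that a regression function is not constant. For normal errors of unknown variance and Hölder smoothness $\alpha<1/4$, the minimax $L_2$ separation rate is $n^{-5\alpha/(4+4\alpha)}$. This is polynomially better than a truly equispaced sample allows, and polynomially worse than the design points allow. For $1/4\le\alpha\le1$ there is no loss in rate. For $\alpha<1/4$ we also obtain the exact asymptotic maximin power, with an explicit constant, among tests that keep their level for i.i.d. errors of bounded kurtosis. It is attained by a fixed combination of the first two serial correlations. If $1/9<\alpha<1/4$, that test remains optimal when the level is required for normal errors only.

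## 1. Introduction

A simple way to handle a random design in nonparametric regression is to sort the sample, discard the design points, and run a procedure made for equispaced data. Cai and Brown (1999) justified this reduction for the uniform design. They proved that VisuShrink, applied to the sorted responses with known noise level, estimates a function of Hölder smoothness $\alpha\ge1/2$ at the minimax rate up to a logarithm. It is natural to ask how far the reduction can be pushed. Here we ask less of it, only to detect that a signal is present, but we allow arbitrarily rough functions and an unknown noise level.

The classical separation rate for this problem is $n^{-2\alpha/(1+4\alpha)}$; see Ingster (1993) for white noise and Guerre and Lavergne (2002) for regression. Ermakov (1990) found the exact asymptotic power over ellipsoids. Below smoothness $1/4$ the design matters. Wang et al. (2008) and Shen et al. (2020) showed that the variance can then be estimated faster from a random design than from an equispaced one. The faster estimator selects unusually close pairs of design points, so it cannot be computed after the reduction.

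Tests that use only the order of the design go back to the ratio of von Neumann (1941). They include the difference-based tests of Dette and Munk (1998) and the rank correlation of Chatterjee (2021), whose power was studied by Lin and Han (2023) and Auddy et al. (2024). Ordered samples at unknown locations also occur in signal processing (Kumar, 2013). In particular, Shapiro and Silverman (1960) observed that Poisson sampling is free of aliasing, and Masry (1980) used this to estimate a spectrum without the sampling times. These results do not determine how well such data can detect a function that oscillates many times between neighbouring design points.

This paper gives the answer for Hölder classes. For normal errors of unknown variance and $\alpha<1/4$, the best separation rate from the sorted responses is
$$n^{-5\alpha/(4+4\alpha)} .$$
Thus the sorted sample behaves neither like an equispaced sample nor like the full random sample. Under the level requirements stated in Theorem 2, we also find the best limiting power. The lower bound comes from a hidden Markov chain on the circle whose first-order dependence is removed by symmetry. The constant comes from a sharp interpolation inequality for Hölder functions.

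Section 2 defines the test and states the theorems. Section 3 compares the three kinds of sample. The interpolation inequality is established in Section 4, and the theorems are proved in Section 5.

## 2. Methodology

### 2.1. Order tests

Let $x_{(1)}<\dots<x_{(n)}$ be the order statistics of $n$ independent uniform variables on $[0,1]$. We observe
$$y_i=f(x_{(i)})+\sigma z_i,\qquad i=1,\dots,n, \tag{1}$$
where the $z_i$ are independent $N(0,1)$ variables, independent of the design. An *order test* is a sequence of measurable functions $\phi_n(y_1,\dots,y_n)\in[0,1]$. Any test that treats the design as equispaced is of this form.

When there is no signal, the $y_i$ are i.i.d. We use two classes of null laws:

- $\mathcal N$, the normal laws with arbitrary mean and positive variance;
- $\mathcal K$, the nondegenerate laws with kurtosis at most $4$.

Any fixed bound greater than $3$ could replace $4$. A test has *level $\gamma$ on a class* if the supremum of $E\phi_n$ over i.i.d. samples from that class has upper limit at most $\gamma$. Fix $\gamma\in(0,1)$ and put $t_\gamma=\Phi^{-1}(1-\gamma)$.

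The alternatives lie in the Hölder class $\Lambda^\alpha(M)$, defined in Section 4. Put
$$\rho_n=\begin{cases}n^{-5\alpha/(4+4\alpha)},&0<\alpha\le 1/4,\\ n^{-2\alpha/(1+4\alpha)},&1/4\le\alpha\le1.\end{cases}$$
For fixed $M,\sigma,c>0$, the minimum power in model (1) is
$$\Pi_n(\phi,c)=\inf\Big\{E_{f,\sigma}\phi_n:\ f\in\Lambda^\alpha(M),\ \big\|f-\textstyle\int_0^1 f\big\|_2\ge c\rho_n\Big\}.$$

### 2.2. The test

Define the serial covariances and correlations
$$S_k=\frac1n\sum_{i=1}^{n-k}(y_i-\bar y)(y_{i+k}-\bar y),\qquad r_k=S_k/S_0 .$$
With $\tau=1/\log n$ and $n\ge3$, let $\phi^*$ reject when
$$T_n=\sqrt{n/2}\,\{(1+\tau)r_1-r_2\}>t_\gamma .$$
For comparison, let $\phi^{\rm vN}$ reject when $\sqrt n\,r_1>t_\gamma$. This is asymptotically von Neumann's test, since his ratio equals $2-2r_1+O_p(1/n)$.

**Theorem 1.** *Let $0<\alpha\le1$ and $M,\sigma>0$.*

(i) *There is an order test $\phi$ of level $\gamma$ on $\mathcal N$ with $\lim_{c\to\infty}\liminf_n\Pi_n(\phi,c)=1$.*

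(ii) *For every $\epsilon>0$ there is $c>0$ such that every order test of level $\gamma$ on $\mathcal N$ satisfies $\limsup_n\Pi_n(\phi,c)\le\gamma+\epsilon$. If $\alpha\ge1/4$, this also holds for tests that use the design points.*

**Theorem 2.** *Let $0<\alpha<1/4$ and $M,\sigma,c>0$. Put*
$$\kappa_\alpha=\frac{\{4(1+2\alpha)\}^{1+1/\alpha}}{8(2+\alpha)(3+2\alpha)},\qquad \Delta=\frac{\sqrt2\,\kappa_\alpha\,c^{2+2/\alpha}}{\sigma^2M^{2/\alpha}} . \tag{2}$$

(i) *The test $\phi^*$ has level $\gamma$ on $\mathcal K$, and $\Pi_n(\phi^*,c)\to\Phi(\Delta-t_\gamma)$.*

(ii) *Every order test of level $\gamma$ on $\mathcal K$ satisfies*
$$\limsup_n\Pi_n(\phi,c)\le\Phi(\Delta-t_\gamma).$$
*If $\alpha>1/9$, level $\gamma$ on $\mathcal N$ suffices for this bound.*

(iii) *The test $\phi^{\rm vN}$ has level $\gamma$ on $\mathcal K$, and $\Pi_n(\phi^{\rm vN},c)\to\Phi(\Delta/\sqrt2-t_\gamma)$.*

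**Remark.** The test $\phi^*$ does not depend on $\alpha,M,\sigma$ or $c$, although its competitors may. So adaptation costs nothing here, even in the constant. In white noise it costs a power of $\log\log n$ (Spokoiny, 1996). The negative weight on $r_2$ is there because a very rapid oscillation makes neighbours positively correlated and second neighbours negatively correlated, by asymptotically equal amounts.

It is essential that the null variance is unknown. If it is known exactly, $S_0$ alone detects signals of order $n^{-1/4}$. For $\alpha\le1/9$ and level on $\mathcal N$ only, we obtain the rate but not the constant.

## 3. Comparisons

On the equispaced design $i/(n+1)$, a small multiple of $n^{-\alpha}\sin(2\pi(n+1)x)$ belongs to $\Lambda^\alpha(M)$ and vanishes at every design point. No rate faster than $n^{-\alpha}$ is possible there.

Suppose instead that the random design points are kept and $\alpha\le1/4$. Theorem 1 of Shen et al. (2020) gives a weighted mean $\hat\sigma^2$ of halved squared differences of responses, with
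$$E(\hat\sigma^2-\sigma^2)^2=O(n^{-8\alpha/(1+4\alpha)})$$
uniformly over bounded Hölder balls and bounded $\sigma$. Also $S_0=\sigma^2+\|f-\int f\|_2^2+O_p(n^{-1/2})$. Hence the location and scale invariant statistic $1-\hat\sigma^2/S_0$ detects signals of order $n^{-2\alpha/(1+4\alpha)}$.

For every $\alpha<1/4$,
$$\alpha<\frac{5\alpha}{4+4\alpha}<\frac{2\alpha}{1+4\alpha}.$$
Together with Theorem 1, this shows that within $0<\alpha\le1$ the reduction preserves the detection rate if and only if $\alpha\ge1/4$.

Table 1. Exponents $e$ in the separation rate $n^{-e}$

| Sample | $\alpha=1/16$ | $1/8$ | $1/5$ | $1/4$ |
|---|---|---|---|---|
| Equispaced (at most) | 0.063 | 0.125 | 0.200 | 0.250 |
| Random, treated as equispaced (exact) | 0.074 | 0.139 | 0.208 | 0.250 |
| Random, design kept (at least) | 0.100 | 0.167 | 0.222 | 0.250 |

The second serial correlation makes an appreciable difference. At level $0.05$, when the limiting minimum power of $\phi^*$ is $0.90$, that of von Neumann's test is $0.66$.

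## 4. Hölder interpolation

**Definition 1.** For $0<\alpha\le1$ let $[g]_\alpha=\sup_{x\ne x'}|g(x)-g(x')|/|x-x'|^\alpha$. The class $\Lambda^\alpha(M)$ consists of the functions $f$ on $[0,1]$ with $[f]_\alpha\le M$.

For a periodic function, $\|\cdot\|$ denotes the root mean square over a period. Let $h_\alpha$ be the $2$-periodic function determined by
$$h_\alpha(x)=\tfrac12\operatorname{sgn}(x)(2|x|)^\alpha\quad(|x|\le\tfrac12),\qquad h_\alpha(1-x)=h_\alpha(x).$$
Concavity of $x^\alpha$ gives $[h_\alpha]_\alpha=1$. On $[-\frac12,\frac12]$ the primitive of $h_\alpha$ with mean zero is $H_\alpha(x)=\{(2|x|)^{1+\alpha}-1\}/\{4(1+\alpha)\}$. Therefore
$$\|h_\alpha\|^2=\frac1{4(1+2\alpha)},\qquad \|H_\alpha\|^2=\frac1{8(2+\alpha)(3+2\alpha)}=\kappa_\alpha\|h_\alpha\|^{2+2/\alpha}, \tag{3}$$
with $\kappa_\alpha$ given by the formula in (2).

The function $h_\alpha$, and the device of pairing points at which a primitive takes the same value, are classical in approximation theory (Korneichuk, 1991). We combine them with a monotone functional of level sets.

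**Proposition 1.** *Let $0<\alpha\le1/2$ and $\eta\ge0$. Let $g$ be periodic with mean zero and $[g]_\alpha\le M$, and let $u$ be the periodic solution of $u'+\eta u=g$ with mean zero. Then*
$$M^{2/\alpha}\|u\|^2\ge\kappa_\alpha\|u'\|^{2+2/\alpha}. \tag{4}$$
*Equality holds for $\eta=0$ and $g=Mh_\alpha$.*

**Proof.** The equality is (3). For the inequality we may take $M=1$. Fejér means do not increase $[g]_\alpha$, and both sides of (4) are continuous in $g\in L_2$. So we may assume that $g$ and $u$ are nonzero trigonometric polynomials.

*Step 1: an auxiliary function.* Fix $\mu>0$. For $t\ge0$ and $w>0$ put $\beta(t,w)=\beta_0-\beta_1-\beta_2$, where
$$\beta_0=\frac{w^{2\alpha}}{4(1+2\alpha)},\qquad \beta_1=\frac{\mu t\,w^{1+\alpha}}{2(2+\alpha)},\qquad \beta_2=\frac{\mu w^{2+2\alpha}}{8(2+\alpha)(3+2\alpha)} .$$
We have
$$w\,\partial_w\beta=2\alpha\beta_0-(1+\alpha)\beta_1-(2+2\alpha)\beta_2 .$$
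After division by $w^{2\alpha}$, the right side has negative derivative in $w$. Thus $\beta(t,\cdot)$ increases from $0$ to a unique maximum $\beta_*(t)>0$, attained at a point $w_*(t)$ that is smooth in $t$. At that point $\beta_1+\beta_2\ge\alpha\beta_0/(1+\alpha)$, so
$$4(1+\alpha)\beta_*\le\frac{w_*^{2\alpha}}{1+2\alpha}. \tag{5}$$

Define $B(t,w)=w\,\beta(t,\min\{w,w_*(t)\})$ and $B(t,0)=0$. This function is continuous, and it is $C^1$ for $w>0$ because $\partial_w\beta$ vanishes at $w_*$. The ratio $B/w$ is positive and nondecreasing in $w$. Hence $B$ is increasing and superadditive in $w$. We claim that
$$W(t,w):=\partial_tB-4w^{-\alpha}\partial_wB+w^\alpha-2\mu tw\le0 . \tag{6}$$

For $w\le w_*$,
$$\partial_tB=-\frac{\mu w^{2+\alpha}}{2(2+\alpha)},\qquad 4w^{-\alpha}\partial_wB=w^\alpha-2\mu tw-\frac{\mu w^{2+\alpha}}{2(2+\alpha)},$$
so $W=0$. For $w\ge w_*$,
$$W=(\beta_*'-2\mu t)w-4\beta_*w^{-\alpha}+w^\alpha .$$
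This is concave in $w$ and vanishes at $w_*$. Using that vanishing and then (5), its right derivative at $w_*$ satisfies
$$w_*\,\partial_wW=4(1+\alpha)\beta_*w_*^{-\alpha}-(1-\alpha)w_*^\alpha\le\Big\{\frac1{1+2\alpha}-(1-\alpha)\Big\}w_*^\alpha\le0,$$
since $\alpha\le1/2$. This proves (6).

*Step 2: level sets.* Regard $u$ as a function on a circle. It has a zero, so for $t>0$ the set $\{|u|>t\}$ is a finite union of proper arcs. Let their lengths be $w_j(t)$, and put
$$\Psi(t)=\sum_jB(t,w_j(t))-\int_{\{|u|>t\}}\{u'^2-\mu(u^2-t^2)\}.$$

Suppose that $t$ is not one of the finitely many critical values of $|u|$. Let $p_j,q_j>0$ be the values of $|u'|$ at the ends of the $j$th arc. At these two ends $u'$ has opposite signs and $u$ has the same value. The term $\eta u$ therefore cancels in the increment of $g$, and
$$p_j+q_j\le w_j^\alpha,\qquad -w_j'=\frac1{p_j}+\frac1{q_j}\ge4w_j^{-\alpha}.$$
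Consequently
$$\Psi'(t)=\sum_j\{\partial_tB+w_j'\,\partial_wB+p_j+q_j-2\mu tw_j\}\le\sum_jW(t,w_j)\le0 .$$

When $t$ increases through a critical value, the integral is continuous and arcs can only split or disappear. By superadditivity, $\Psi$ has no upward jump. So $\Psi$ is nonincreasing. It vanishes for large $t$, and hence it is nonnegative. Let $t\downarrow0$, use $B(t,w)\le w\beta_*(t)$, and divide by the period. This gives
$$\|u'\|^2-\mu\|u\|^2\le\beta_*(0)=\max_{v>0}\,(v-\mu\kappa_\alpha v^{1+1/\alpha}).$$
Choosing $\mu$ so that the maximum is attained at $v=\|u'\|^2$ yields (4). $\square$

For $f$ on $[0,1]$ with mean zero, write $f=\sum_{j\ge1}\theta_j\sqrt2\cos(\pi jx)$ and
$$Q_f(\eta)=\sum_{j\ge1}\frac{\theta_j^2}{\eta^2+\pi^2j^2}.$$

**Proposition 2.** *Let $0<\alpha\le1/2$ and $\eta>0$. If $f\in\Lambda^\alpha(M)$ has mean zero and $d=\|f\|_2$, then*
$$Q_f(\eta)\ge\kappa_\alpha M^{-2/\alpha}\{d^2-\eta^2Q_f(\eta)\}^{1+1/\alpha}. \tag{7}$$

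**Proof.** The even $2$-periodic extension of $f$ has the same Hölder seminorm. Apply Proposition 1 to it. Parseval's identity gives $\|u\|^2=Q_f(\eta)$ and $\|u'\|^2=d^2-\eta^2Q_f(\eta)$. $\square$

## 5. Proof

Three lemmas precede the proofs of the theorems. The first describes the serial covariances. For $f$ with mean zero put $s_j=(\pi j/n)^2$ and
$$\Gamma_1(f)=\sum_j\frac{\theta_j^2}{1+s_j},\qquad \Gamma_2(f)=\sum_j\frac{\theta_j^2(1-s_j)}{(1+s_j)^2}.$$

**Lemma 1.** *Uniformly over $f\in\Lambda^\alpha(M)$ with mean zero, $S_0=\sigma^2+\|f\|_2^2+O_p(n^{-1/2})$ and, for $k=1,2$,*
$$\sqrt n\,S_k=\sqrt n\,\Gamma_k(f)+\frac{\sigma^2}{\sqrt n}\sum_{i=1}^{n-k}z_iz_{i+k}+O_p(\|f\|_\infty+n^{-1/2}). \tag{8}$$

**Proof.** We have $\|f\|_\infty\le M$. The statistics $\bar y$ and $S_0$ are symmetric functions of an i.i.d. sample, so $\bar y=O_p(n^{-1/2})$ and the assertion about $S_0$ follows. Omitting the centring changes $S_k$ by $O_p(1/n)$. The cross terms between signal and noise contribute to $\sqrt nS_k$ a variable with mean zero and variance at most $4\sigma^2\|f\|_\infty^2$.

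It remains to treat $A_k=n^{-1}\sum_if(x_{(i)})f(x_{(i+k)})$. Moving one design point changes a bounded number of the products. The inequality of Efron and Stein (1981) therefore gives $\operatorname{Var}A_k\le C\|f\|_\infty^4/n$.

Counting the pairs of design points with exactly $k-1$ others between them, we get
$$EA_k=\int_0^1(n-1)\binom{n-2}{k-1}t^{k-1}(1-t)^{n-1-k}\int_0^{1-t}f(x)f(x+t)\,dx\,dt .$$
The inner integral differs by $O(M^2t)$ from $\sum_j\theta_j^2\cos(\pi jt)$, the autocovariance of the even periodic extension. The outer weight is the Beta$(k,n-k)$ density. Its mean is $k/n$, and its $L_1$ distance from the gamma density with shape $k$ and rate $n$ is $O(1/n)$. Thus
$$EA_k=\sum_j\theta_j^2\operatorname{Re}(1-\mathrm i\pi j/n)^{-k}+O(1/n)=\Gamma_k(f)+O(1/n).\qquad\square$$

We next construct the prior for the lower bounds when $\alpha<1/4$. Fix an even $1$-periodic function $h$ with mean zero, $\|h\|=1$ and $[h]_\alpha<\infty$. Let $H$ be its primitive with mean zero. Put
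$$a=(1+n^{-1/4})c\rho_n,\qquad b=(1+n^{-1/4})\,n\,(a[h]_\alpha/M)^{1/\alpha}.$$
Both tend to zero polynomially, since $b\asymp n^{-(1-4\alpha)/(4+4\alpha)}$. Moreover
$$\frac{\sqrt{2n}\,a^2b^2\|H\|^2}{\sigma^2}\to\Delta_h:=\frac{\sqrt2\,[h]_\alpha^{2/\alpha}\|H\|^2c^{2+2/\alpha}}{\sigma^2M^{2/\alpha}}. \tag{9}$$

Let $\xi_0$ be uniform on $[0,1]$, and let $G$ be gamma with shape $n+1$ and rate $1$. Take them independent of each other, of the design and of the errors. The prior is the law of
$$f(x)=a\,h(\xi_0+Gx/b).$$
We have $[f]_\alpha\le a[h]_\alpha(G/b)^\alpha$ and $\|f-\int f\|_2^2=a^2\{1+O(b/G)\}$. Since $G=n+O_p(\sqrt n)$, with probability tending to one
$$f\in\Lambda^\alpha(M)\quad\text{and}\quad\big\|f-\textstyle\int f\big\|_2\ge c\rho_n. \tag{10}$$

Let $P_1$ be the resulting law of $(y_1,\dots,y_n)$. The variables $Gx_{(i)}$ are distributed as the partial sums of independent standard exponentials. So under $P_1$,
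$$y_i=a\,h(\xi_i)+\sigma z_i,$$
where $(\xi_i)$ is a stationary random walk on $\mathbb R/\mathbb Z$ with exponential steps of rate $b$. Each $y_i$ has density $m(y)=\int_0^1\varphi_\sigma(y-ah(\xi))\,d\xi$, where $\varphi_\sigma$ is the $N(0,\sigma^2)$ density. Let $P_0$ be the law of $n$ independent variables with density $m$.

**Lemma 2.** *Under $P_0$,*
$$\log\frac{dP_1}{dP_0}=\Delta_hZ_n-\frac{\Delta_h^2}2+o_p(1),\qquad Z_n=\frac1{\sigma^2\sqrt{2n}}\sum_{i=3}^ny_i(y_{i-1}-y_{i-2})\Rightarrow N(0,1).$$

**Proof.** *Step 1: the filtering recursion.* Put
$$e_i(\xi)=\frac{\varphi_\sigma(y_i-ah(\xi))}{m(y_i)}-1,\qquad \zeta_i=\frac{ay_i}{\sigma^2}.$$
The function $e_i$ is even and has integral zero. Also $E_0e_i(\xi)=0$ for each $\xi$, and $E_0\zeta_i=0$. Taylor's formula gives
$$\|e_i-\zeta_ih\|_\infty\le Ca^2(1+y_i^2)\exp(Ca|y_i|). \tag{11}$$

Let $1+\nu_i$ be the conditional density of $\xi_i$ given $y_1,\dots,y_{i-1}$ under $P_1$, and put $X_i=\int\nu_ie_i$. Then $\nu_1=0$, and Bayes' formula gives
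$$\frac{dP_1}{dP_0}=\prod_{i=1}^n(1+X_i),\qquad \nu_{i+1}=\mathcal A\Big(\frac{e_i+\nu_i+\nu_ie_i-X_i}{1+X_i}\Big). \tag{12}$$
Here $\mathcal A$ is convolution with the step distribution. Its Fourier multipliers are $b/(b+2\pi\mathrm ij)$.

On periodic functions with mean zero, let $J$ denote the operation of taking the primitive with mean zero. It is bounded in the supremum norm and exchanges even and odd functions. On this space,
$$\mathcal A=bJ(1+bJ)^{-1}=bJ-b^2J^2+O(b^3). \tag{13}$$

*Step 2: expansion of the filter.* Put $\delta=a\log n$ and $\mathcal E_i=\{|y_j|\le\log n\text{ for all }j\le i\}$. Then $P_0(\mathcal E_n)\to1$. The estimates in this step hold on $\mathcal E_i$, in the supremum norm, uniformly in $i$, for all large $n$.

By (11), $e_i=\zeta_ih+O(\delta^2)=O(\delta)$. If $\|\nu_i\|_\infty\le\delta$, then (12) and (13) give $\|\nu_{i+1}\|_\infty\le Cb\delta\le\delta$. By induction, $\nu_i=O(b\delta)$ and $X_i=O(b\delta^2)$. Substitution in (12) gives
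$$\nu_{i+1}=\mathcal A(e_i+\nu_i)+O(b^2\delta^2)=bJe_i+O(b^2\delta).$$
For $i\ge2$, insert the last expansion, with $i-1$ in place of $i$, into the middle expression. We obtain
$$\nu_{i+1}=bJe_i+b^2J^2(e_{i-1}-e_i)+O\big(b^2\delta(b+\delta)\big).$$
The leading term is odd. The even part is therefore
$$\nu_{i+1}^{\rm ev}=b^2(\zeta_{i-1}-\zeta_i)J^2h+O\big(b^2\delta(b+\delta)\big). \tag{14}$$

*Step 3: the likelihood ratio.* Since $e_{i+1}$ is even, only (14) contributes to $X_{i+1}$. Also $\int hJ^2h=-\|H\|^2$. For $i\ge2$ write
$$X_{i+1}=U_{i+1}+R_{i+1},\qquad U_{i+1}=b^2\|H\|^2\zeta_{i+1}(\zeta_i-\zeta_{i-1}).$$
Under $P_0$ both $(X_i)$ and $(U_i)$ are martingale differences, and hence so is $(R_i)$. By (11) and (14), on $\mathcal E_i$,
$$E_0(R_{i+1}^2\mid y_1,\dots,y_i)\le Ca^4b^4\delta^2+Ca^2b^4\delta^2(b+\delta)^2=o(a^4b^4)=o(1/n).$$
Thus $\sum R_{i+1}1_{\mathcal E_i}\to0$ in $L_2$ and $\sum R_{i+1}^21_{\mathcal E_i}\to0$ in $L_1$. Since $P_0(\mathcal E_n)\to1$, both $\sum R_i$ and $\sum R_i^2$ are $o_p(1)$. Also $X_1=0$ and $X_2=o_p(1)$.

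Under $P_0$ the $y_i$ are i.i.d. with mean zero, variance $\sigma^2+a^2$ and uniformly bounded moments of each order. The central limit theorem for $2$-dependent arrays gives $Z_n\Rightarrow N(0,1)$. By (9) and Chebyshev's inequality,
$$\sum U_i=\Delta_hZ_n+o_p(1),\qquad \sum U_i^2=\Delta_h^2+o_p(1),\qquad \max|U_i|=o_p(1).$$
The same three relations therefore hold for the $X_i$. Expanding $\sum\log(1+X_i)$ completes the proof. $\square$

To pass from $P_0$ to a normal null we match moments, as Wang et al. (2008) did for the equispaced design.

**Lemma 3.** *Let $K\ge2$. Suppose that the first $K$ moments of $h(\xi_0)$ are standard normal and that $na^{2K+2}\to0$. Then the total variation distance between $P_0$ and $N(0,\sigma^2+a^2)^{\otimes n}$ tends to zero. For every $K$ there is an even, $1$-periodic, Lipschitz $h$ with these moments.*

**Proof.** Let $m'$ be the $N(0,\sigma^2+a^2)$ density. Expansion in Hermite polynomials gives
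$$\int\frac{(m-m')^2}{\varphi_\sigma}=\sum_{j>K}\frac{(a/\sigma)^{2j}}{j!}\{Eh(\xi_0)^j-Ez_1^j\}^2=O(a^{2K+2}),$$
because $h$ is bounded and $(Ez_1^j)^2\le j!$. For small $a$ we have $m'\ge\varphi_\sigma/2$. Thus $\chi^2(m,m')=o(1/n)$, which proves the first assertion.

For the second, restrict the standard normal density to $[-L,L]$. Restore its moments of orders $0,\dots,K$ by adding a polynomial of degree at most $K$ on $[-1,1]$. This polynomial tends uniformly to zero as $L\to\infty$. So for large $L$ the result is a density bounded away from zero on $[-L,L]$. Its quantile function $q$ is Lipschitz, and we take $h(\xi)=q(2|\xi|)$ for $|\xi|\le1/2$. $\square$

**Proof of Theorem 2.** *Upper bounds on the power.* By (10), every order test satisfies $\Pi_n(\phi,c)\le E_1\phi_n+o(1)$. By Lemma 2, the Neyman–Pearson lemma and Le Cam's third lemma (van der Vaart, 1998),
$$\limsup_nE_0\phi_n\le\gamma\quad\text{implies}\quad\limsup_n\Pi_n(\phi,c)\le\Phi(\Delta_h-t_\gamma). \tag{15}$$

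Take $h(\xi)=h_\alpha(2\xi+\frac12)/\|h_\alpha\|$. It is even and $1$-periodic, and (3) gives $[h]_\alpha^{2/\alpha}\|H\|^2=\kappa_\alpha$. So $\Delta_h=\Delta$. The kurtosis of $m$ tends to $3$. Hence (15) applies to every test of level $\gamma$ on $\mathcal K$.

The law of $h(\xi_0)$ is symmetric with variance one, so its first three moments are standard normal. If $\alpha>1/9$, then $na^8\asymp n^{1-10\alpha/(1+\alpha)}\to0$. By Lemma 3, (15) then applies to every test of level $\gamma$ on $\mathcal N$. This proves (ii).

Under $P_0$, the pair $(\sqrt n\,r_1,Z_n)$ is asymptotically normal with unit variances and covariance $1/\sqrt2$. By Le Cam's third lemma, $\sqrt n\,r_1\Rightarrow N(\Delta/\sqrt2,1)$ under $P_1$. This gives the upper bound in (iii).

*Levels.* Along any sequence of laws in $\mathcal K$, the standardized observations have bounded fourth moments. The central limit theorem for $2$-dependent arrays gives $\sqrt n(r_1,r_2)\Rightarrow N(0,I_2)$. So both tests have level $\gamma$ on $\mathcal K$.

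*Lower bounds on the power.* Both tests are location invariant. Let $f\in\Lambda^\alpha(M)$ have mean zero and $d=\|f\|_2\ge c\rho_n$. For $s\ge0$ and $0<\tau\le1$,
$$\frac{1+\tau}{1+s}-\frac{1-s}{(1+s)^2}\ge\frac{2s+\tau}{(1+s)^2}\ge\frac2{s+2/\tau}.$$
Hence, with $\eta_n=n\sqrt{2\log n}$,
$$(1+\tau)\Gamma_1-\Gamma_2\ge2n^2Q_f(\eta_n),\qquad \Gamma_1\ge n^2Q_f(\eta_n). \tag{16}$$

Put
$$q_n=\kappa_\alpha M^{-2/\alpha}(c\rho_n)^{2+2/\alpha}=\frac{\sigma^2\Delta}{\sqrt2}\,n^{-5/2}.$$
If $Q_f(\eta_n)\le q_n$, then $\eta_n^2Q_f(\eta_n)=O(n^{-1/2}\log n)=o(\rho_n^2)$, because $\alpha<1/4$. So (7) shows that in all cases, uniformly in $f$,
$$Q_f(\eta_n)\ge(1-o(1))\,q_n. \tag{17}$$

Now take any sequence of such functions. By passing to a subsequence, we may assume that $d\to0$ or that $d$ is bounded away from zero.

If $d\to0$, then $\|f\|_\infty\to0$ by equicontinuity. Lemma 1, (16) and (17) give $S_0=\sigma^2+o_p(1)$ and
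$$S_0T_n\ge\sigma^2(\Delta+N_n)+o_p(1),\qquad S_0\sqrt n\,r_1\ge\sigma^2(\Delta/\sqrt2+N_n')+o_p(1),$$
where $N_n$ and $N_n'$ are asymptotically standard normal. The limiting powers are therefore at least $\Phi(\Delta-t_\gamma)$ and $\Phi(\Delta/\sqrt2-t_\gamma)$.

If $d$ is bounded away from zero, (7) forces $\eta_n^2Q_f(\eta_n)\ge d^2/2$ for large $n$. Then $n^2Q_f(\eta_n)\ge d^2/(4\log n)$. By (16) and Lemma 1, both statistics tend to infinity in probability. Together with the upper bounds, this proves (i) and (iii). $\square$

**Proof of Theorem 1.** Let $\alpha<1/4$. Part (i) follows from Theorem 2(i). For part (ii), choose $K$ so large that $n\rho_n^{2K+2}\to0$, and take $h$ from Lemma 3. Then (15) applies to every order test of level $\gamma$ on $\mathcal N$, and $\Delta_h\to0$ as $c\to0$.

For $1/4\le\alpha\le1$ the arguments are classical in form (Ingster, 1993). Put $D=\lceil n^{2/(1+4\alpha)}/2\rceil$. Then
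$$\rho_n\asymp D^{-\alpha},\qquad n\rho_n^2\asymp\sqrt D,\qquad n\rho_n^4\le1 .$$

For (i), divide the responses into $D$ consecutive groups whose sizes differ by at most one. Use the one-way analysis of variance $F$-test of level $\gamma$. By Chebyshev's inequality its critical value is $1+O(D^{-1/2})$. Given the design, the between-group and within-group sums of squares, divided by $\sigma^2$, are noncentral chi-squared. Call their noncentralities $\lambda_B$ and $\lambda_W$.

The span of the design points in a group has second moment $O(D^{-2})$. Therefore $E\lambda_W=O(nD^{-2\alpha})=O(\sqrt D)$. Let $d=\|f-\int f\|_2\ge c\rho_n$. The quantity $\sigma^2(\lambda_B+\lambda_W)$ is the centred sum of squares of the $f(x_{(i)})$. Since $nd^2\to\infty$ and $|f-\int f|\le M$, it exceeds $nd^2/2$ with probability tending to one. Thus
$$\lambda_B\ge C^{-1}c^2\sqrt D-O_p(\sqrt D),$$
where neither $C$ nor the $O_p$ term depends on $c$. The $F$-statistic equals
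$$\frac{1+\lambda_B/(D-1)+O_p\big(\sqrt{D+\lambda_B}\,/D\big)}{1+O_p(n^{-1/2})}.$$
Its limiting minimum power therefore tends to one as $c\to\infty$.

For (ii), put $a=c\rho_n$. On the $j$th of $D$ equal subintervals let $f_\omega(x)=\omega_j\,a\sqrt2\sin(2\pi Dx)$, where the $\omega_j$ are independent random signs. Then $\int f_\omega=0$, $\|f_\omega\|_2=a$ and $[f_\omega]_\alpha\le CaD^\alpha\le M$ for small $c$. For the full sample, the likelihood ratio of this mixture against $f=0$ has second moment
$$E_{\omega,\omega'}\Big(\int_0^1e^{f_\omega f_{\omega'}/\sigma^2}\Big)^n\le E\exp\Big(\frac{na^2}{\sigma^2D}\sum_j\omega_j\omega_j'+Cna^4\Big)\le\exp(C'c^4).$$
So the average power of any test exceeds its rejection probability at $f=0$ by at most $\{\exp(C'c^4)-1\}^{1/2}$. This tends to zero with $c$. $\square$
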